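\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\overline f}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Pack}{\operatorname{Pack}}

\title{Cumulative Regret Analysis of the Piyavskii--Shubert Algorithm\\
and LiP-UCB by Counting Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

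\begin{document}
\maketitle

\begin{abstract}
The Piyavskii--Shubert (PS) algorithm and its noisy extension LiP-UCB optimize an $L$-Lipschitz function on $[0,1]^d$ by querying the maximizer of an upper envelope. \citet{ozaki2026} bounded their cumulative regret through a volume packing of the query points, which under noise is combined with a separate analysis of the envelope's error. We prove both upper bounds by counting visits to cells. In the noiseless setting, the pigeonhole principle and a telescoping sum recover the original constants. In the noisy setting, the main theorem follows from the usual visit bound for upper confidence algorithms, summed over a minimal cover. The proof applies to every dimension, horizon and noise level, introduces no extra logarithm, and lowers the leading constant from $d^{d/2+o(d)}$ to $75\sqrt d$.
\end{abstract}

\begin{table}[t]
\centering
\caption{The two analyses side by side. The algorithms and assumptions are identical, and both noisy proofs start from the same concentration event. Appendix~\ref{app:existing} gives details.}
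\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{lYY}
\toprule
 & \textbf{\citet{ozaki2026}} & \textbf{This work}\\
\midrule
Noiseless, $d\ge2$ & Symmetric pair inequality, disjoint cubes, H\"older & Pigeonhole, geometric series\\
Noiseless, $d=1$ & Sum over adjacent pairs with an endpoint correction & Telescoping sum\\
\midrule
Noisy, argument & Split of the rounds by post-observation error; packing and H\"older for one part, Cauchy--Schwarz for the other & One visit bound, summed over a cover\\
Noisy, auxiliary results & Eight lemmas and a proposition & Two lemmas\\
Noisy, cases & Three parameter regimes & $d=1$ or $d\ge2$, in one inequality\\
Noisy, constant & $d^{d/2+o(d)}$ (not optimized) & $75\sqrt d$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Introduction}
\label{sec:intro}

In a Lipschitz bandit, a learner makes $T$ possibly noisy evaluations of an unknown $L$-Lipschitz function on $[0,1]^d$. Its cumulative regret $R_T$ is the total amount by which the values at the evaluated points fall short of the maximum. The zooming algorithm \citep{kleinberg2019} and HOO \citep{bubeck2011} keep this quantity small by attaching confidence bounds to regions of the domain. The older Piyavskii--Shubert (PS) algorithm \citep{piyavskii1972,shubert1972} attaches a cone to each exact evaluation and queries the highest point under all the cones. Its evaluation complexity was studied by \citet{hansen1991} and \citet{bouttier2020}, and \citet{gokcesu2024} proved $R_T=O(L\log T)$ in one dimension.

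\citet{ozaki2026} removed this logarithm and obtained the optimal noiseless rate in every dimension. They also introduced LiP-UCB, which builds the cones from averages over cells of several scales. Their main theorem bounds its regret by a geometric term $LT^{(d-1)/d}$ plus a statistical term that vanishes with the noise. To our knowledge theirs is the only proof so far. It treats a noisy run as a perturbed noiseless run, so it needs a packing theorem for the query points, a separate estimate of the perturbation, and a case analysis to balance the two. We ask whether the theorem can be proved directly, as one does for finitely many arms, by bounding how often each bad cell is visited.

Such a proof has to meet two requirements. First, it must lose no logarithm when $d=1$. The usual sum over scales pays a multiple of $L$ at each scale for first visits alone, whereas the theorem gives $O(L)$ in total as the noise tends to zero. Second, it must work for every cell family that the theorem allows. These families are restricted in size, but they need not be nested or have bounded overlap. Both requirements are met by covering each bad query with a cell whose radius is proportional to its gap, and then discarding redundant cells across all scales at once. On the line the remaining cells have total length at most two. In higher dimensions the number of cells per scale already gives a geometric series.

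The tools are classical. The visit bound is that of UCB \citep{auer2002}, and matching the scale to the gap is the idea behind the zooming and HOO analyses \citep[see][Section~4.3]{slivkins2019}. That a minimal family of intervals covers no point three times is an old fact, usually attributed to \citet{rado1928}. The algorithms and the rates belong to the works cited above. Our contribution is the shorter derivation.
\begin{itemize}
\item Without noise, we obtain $R_T\le2L$ for $d=1$ and $R_T\le3\sqrt d\,LT^{(d-1)/d}$ for $d\ge2$ (Theorem~\ref{thm:ps}). This is Theorem~3.1 of \citet{ozaki2026}, proved without volumes or H\"older's inequality.
\item With noise, we prove their Theorem~4.3 with the constant $75\sqrt d$ (Theorem~\ref{thm:main}). The proof is independent of the noiseless analysis. Approximate maximization and larger cell families change only its constants (Corollary~\ref{cor:approx}).
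\end{itemize}
Section~\ref{sec:setting} fixes the model, and Sections~\ref{sec:noiseless} and~\ref{sec:noisy} state the results. Table~\ref{tab:comparison} and Appendix~\ref{app:existing} compare the arguments with earlier ones. The complete proofs are in Appendices~\ref{app:noiseless} and~\ref{app:noisy}, and they invoke no outside result other than the Chernoff bound.

\section{Problem Setting}
\label{sec:setting}

We keep the model and notation of \citet{ozaki2026}. Let $\X=[0,1]^d$ carry the Euclidean norm $\norm{\cdot}$, and let $[n]=\{1,\dots,n\}$. The packing number $\Pack(\X,r)$ is the largest size of a subset of $\X$ whose pairwise distances all exceed $r$.

\begin{assumption}[Lipschitz continuity]
\label{asm:lip}
The objective $f:\X\to[0,1]$ satisfies $|f(x)-f(y)|\le L\norm{x-y}$ for all $x,y\in\X$, where $L>0$ is given to the learner.
\end{assumption}

In round $t\in[T]$ the learner queries $x_t\in\X$ and sees $Y_t=f(x_t)+\eta_t$. Let $\mathcal F_t$ be generated by the learner's randomness and the first $t$ rounds, so that $x_t$ is $\mathcal F_{t-1}$-measurable. Queries are always counted with multiplicity.

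\begin{assumption}[Conditionally sub-Gaussian noise]
\label{asm:noise}
For a given $\sigma\ge0$, each $\eta_t$ is conditionally centered and satisfies $\E[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ almost surely for every $\lambda\in\mathbb R$.
\end{assumption}

When $\sigma=0$ the noise vanishes almost surely. Fix a maximizer $x^\star$ of $f$, and put $f^\star=f(x^\star)$. The gap $\Delta(x)=f^\star-f(x)$ is $L$-Lipschitz and satisfies
\begin{equation}
0\le\Delta(x)\le\min\{1,L\sqrt d\}.
\label{eq:cap}
\end{equation}
We write $\Delta_t=\Delta(x_t)$ and $R_T=\sum_{t=1}^T\Delta_t$. In both algorithms below, $x_1$ is arbitrary and ties are resolved by any measurable rule.

\section{The Noiseless Case}
\label{sec:noiseless}

Throughout this section $Y_t=f(x_t)$.

\subsection{The Piyavskii--Shubert Algorithm}

After $t$ rounds the PS algorithm chooses $x_{t+1}$ to maximize over $\X$ the envelope
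\[
\hat f_t(x)=\min_{i\le t}\{f(x_i)+L\norm{x-x_i}\}.
\]
Assumption~\ref{asm:lip} gives $\hat f_t\ge f$.

\subsection{Regret Analysis}

\begin{theorem}
\label{thm:ps}
If Assumption~\ref{asm:lip} holds, then for every $T\ge1$ the PS algorithm satisfies
\[
R_T\le
\begin{cases}
2L,&d=1,\\
3\sqrt d\,LT^{(d-1)/d},&d\ge2.
\end{cases}
\]
\end{theorem}

Appendix~\ref{app:noiseless} contains the full proof.

\medskip\noindent\textbf{Proof sketch.}
A cube of side $2^{-k}$ holds at most one query with gap above $L\sqrt d\,2^{-k}$, so there are at most $2^{kd}$ such queries. Summing over $k$ settles $d\ge2$. For $d=1$, each gap is at most $2L$ times the distance to the neighboring point in the direction of $x^\star$, and these distances add up to at most one.

\section{The Noisy Case}
\label{sec:noisy}

Under noise a bad cell may be visited many times, but the number of visits is still bounded, and this bound is all we need to know about the algorithm.

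\subsection{LiP-UCB}

We recall the algorithm of \citet{ozaki2026}. For each scale $m=0,\dots,M$ it is given a radius $r_m$ and a finite set of centers $\Z_m\subseteq\X$, fixed in advance, whose cells
\[
C_m(z)=\{x\in\X:\norm{x-z}\le r_m\},\qquad z\in\Z_m,
\]
cover $\X$. We identify a cell with the pair $(z,m)$. For $\delta\in(0,1)$ put
\[
S_M=\sum_{m=0}^M|\Z_m|,\qquad \Lambda_t=\log\frac{\pi^2t^2S_M}{3\delta}.
\]
Round $s$ is a \emph{visit} to every cell that contains $x_s$. Let $N_t(z,m)$ count the visits to $(z,m)$ in the first $t$ rounds, and call the cell \emph{active} at time $t$ if this count is positive. For an active cell, let $\hat\mu_t(z,m)$ be the average of $Y_s$ over those visits, and set
\begin{align*}
\gamma_t(z,m)&=\sigma\sqrt{2\Lambda_t/N_t(z,m)},\\
U_{t,z,m}(x)&=\hat\mu_t(z,m)+\gamma_t(z,m)+Lr_m+L\norm{x-z}.
\end{align*}
Starting from $\ub_0\equiv1$, the algorithm forms
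\[
\ub_t(x)=\min\Bigl\{\ub_{t-1}(x),\ \min_{(z,m)\text{ active at }t}U_{t,z,m}(x)\Bigr\}
\]
and takes $x_{t+1}$ to be a maximizer of $\ub_t$ over $\X$.

\subsection{Regret Analysis}

\begin{assumption}[Multiscale cell family]
\label{asm:cells}
With $\eps_m=2^{-m}$, the radii, centers and depth satisfy $r_m=\eps_m/(8L)$, $|\Z_m|\le\Pack(\X,r_m)$, and
\[
M=\left\lceil\log_2\frac{2}{\min\{1,\max\{LT^{-1/d},(L^d\sigma^2/T)^{1/(d+2)}\}\}}\right\rceil.
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Let $d\ge1$, $L>0$, $\sigma\ge0$, $T\ge2$ and $\delta\in(0,1)$, and let Assumptions~\ref{asm:lip}, \ref{asm:noise} and~\ref{asm:cells} hold. With probability at least $1-\delta$, LiP-UCB satisfies
\begin{equation}
R_T\le75\sqrt d\,\max\Bigl\{LT^{(d-1)/d},\ (L^d\sigma^2\Lambda_T)^{1/(d+2)}T^{(d+1)/(d+2)}\Bigr\}.
\label{eq:main}
\end{equation}
\end{theorem}

Bounding the maximum by the sum gives Theorem~4.3 of \citet{ozaki2026} with $C_d=75\sqrt d$. Appendix~\ref{app:main} contains the full proof.

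\medskip\noindent\textbf{Proof sketch.}
When all confidence intervals hold (Lemma~\ref{lem:good}), a cell of scale $m$ that contains a point with gap above $\eps_m$ is visited at most $1+32\sigma^2\Lambda_T/\eps_m^2$ times (Lemma~\ref{lem:visits}). Fix a threshold $\tau$. Cover the queries with gap above $2\tau$ by a minimal family of such cells, each with $\eps_m$ comparable to the gaps inside it. The regret is then at most $2\tau T$ plus a constant times the largest visit count times $\sum\eps_m$, where the sum runs over the family. This sum is bounded by a geometric series if $d\ge2$, and by the total length of the cells if $d=1$.

\medskip
The same proof covers the two extensions treated by \citet[Corollary~4.4 and Appendix~C.1]{ozaki2026}.

\begin{corollary}
\label{cor:approx}
Theorem~\ref{thm:main} remains valid under either or both of the following changes.
\begin{enumerate}
\item[(a)] For $t\ge2$ the query only satisfies $\ub_{t-1}(x_t)\ge\sup_{\X}\ub_{t-1}-\eps_M/4$, and $75$ is replaced by $123$. This includes maximization over a finite subset of $\X$ with covering radius at most $\eps_M/(4L)$.
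\item[(b)] The centers only satisfy $|\Z_m|\le C_{\Z}\Pack(\X,cr_m)$ for some $C_{\Z}>0$ and $c\in(0,1]$, and the bound is multiplied by $\kappa=\max\{1,C_{\Z}^{1/d}/c\}$.
\end{enumerate}
\end{corollary}

We prove this in Appendix~\ref{app:approx}.

\section{Conclusion}

Both regret theorems of \citet{ozaki2026} follow from elementary counting. For LiP-UCB, a single visit bound accounts for the whole of \eqref{eq:main}: its summand $1$ produces the geometric term, and its summand $32\sigma^2\Lambda_T/\eps_m^2$ produces the statistical term. We have not revisited their lower bounds, and we do not settle their question of whether the logarithm in the statistical term can be removed.

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses two facts about the envelope: it dominates $f$, and on each active cell it is at most that cell's current bound $U_{t,z,m}$. The earlier proof also needs the envelope to be Lipschitz in space and nonincreasing in time. As a result, the bound of Corollary~\ref{cor:approx}(a) holds even for a policy that forgets past envelopes and applies each $U_{t,z,m}$ only inside its own cell, provided it queries within $\eps_M/4$ of the supremum. Propagation beyond a cell is therefore not needed for the worst-case rate.

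The factor $\sqrt d$ in \eqref{eq:main} has the right order. For $\sigma=0$ our bound holds almost surely, while every policy has worst-case expected regret at least $\min\{T,\sqrt d\,LT^{(d-1)/d}\}/(4\sqrt{2\pi e})$ \citep[Proposition~3.2]{ozaki2026}.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Bachoc et~al.(2021)]{bachoc2021}
F.~Bachoc, T.~Cesari, and S.~Gerchinovitz.
Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates.
In \emph{NeurIPS}, 2021. arXiv:2102.01977.

\bibitem[Bouttier et~al.(2020)]{bouttier2020}
C.~Bouttier, T.~Cesari, M.~Ducoffe, and S.~Gerchinovitz.
Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization.
arXiv:2002.02390, 2020.

\bibitem[Bubeck et~al.(2011)]{bubeck2011}
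S.~Bubeck, R.~Munos, G.~Stoltz, and C.~Szepesv\'ari.
$\mathcal X$-armed bandits.
\emph{Journal of Machine Learning Research}, 12:1655--1695, 2011.

\bibitem[Gokcesu and Gokcesu(2022)]{gokcesu2022}
K.~Gokcesu and H.~Gokcesu.
Efficient minimax optimal global optimization of Lipschitz continuous multivariate functions.
arXiv:2206.02383, 2022.

\bibitem[Gokcesu and Gokcesu(2024)]{gokcesu2024}
K.~Gokcesu and H.~Gokcesu.
Cumulative regret analysis of the Piyavskii--Shubert algorithm and its variants for global optimization.
In \emph{AAAI}, 2024. arXiv:2108.10859.

\bibitem[Hansen et~al.(1991)]{hansen1991}
P.~Hansen, B.~Jaumard, and S.-H.~Lu.
On the number of iterations of Piyavskii's global optimization algorithm.
\emph{Mathematics of Operations Research}, 16(2):334--350, 1991.

\bibitem[Kleinberg et~al.(2019)]{kleinberg2019}
R.~Kleinberg, A.~Slivkins, and E.~Upfal.
Bandits and experts in metric spaces.
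\emph{Journal of the ACM}, 66(4), 2019. arXiv:1312.1277.

\bibitem[Ozaki and Liu(2026)]{ozaki2026}
Y.~Ozaki and C.~Liu.
Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits.
arXiv:2611.40477, 2026.

\bibitem[Piyavskii(1972)]{piyavskii1972}
S.~A. Piyavskii.
An algorithm for finding the absolute extremum of a function.
\emph{USSR Computational Mathematics and Mathematical Physics}, 12(4):57--67, 1972.

\bibitem[Potfer and Perchet(2026)]{potfer2026}
M.~Potfer and V.~Perchet.
Instance-dependent stochastic Lipschitz bandit.
arXiv:2605.29748, 2026.

\bibitem[Rad\'o(1928)]{rado1928}
T.~Rad\'o.
Sur un probl\`eme relatif \`a un th\'eor\`eme de Vitali.
\emph{Fundamenta Mathematicae}, 11:228--229, 1928.

\bibitem[Shubert(1972)]{shubert1972}
B.~O. Shubert.
A sequential method seeking the global maximum of a function.
\emph{SIAM Journal on Numerical Analysis}, 9(3):379--388, 1972.

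\bibitem[Slivkins(2019)]{slivkins2019}
A.~Slivkins.
Introduction to multi-armed bandits.
arXiv:1904.07272, 2019.

\bibitem[Steele(1989)]{steele1989}
J.~M. Steele.
Cost of sequential connection for points in space.
\emph{Operations Research Letters}, 8(3):137--142, 1989.

\bibitem[Tassiulas(1997)]{tassiulas1997}
L.~Tassiulas.
Worst case length of nearest neighbor tours for the Euclidean traveling salesman problem.
\emph{SIAM Journal on Discrete Mathematics}, 10(2):171--179, 1997.

\end{thebibliography}

\appendix

\section{Details of Existing Methods}
\label{app:existing}

\subsection{Comparison with the Proof of Ozaki and Liu}

The noisy proof of \citet{ozaki2026} is organized around the post-observation error $\omega_t=\ub_t(x_t)-f(x_t)$. Rounds with $\Delta_t>2\omega_t$ obey a pairwise separation inequality and are handled by disjoint cubes and H\"older's inequality (their Lemmas~B.2 and~C.3, with a sharper constant for $d=1$ in Lemma~C.4). The other rounds are handled by bounding $\sum_t\omega_t$ at one scale with the Cauchy--Schwarz inequality (their Lemmas~C.5--C.7 and Proposition~C.8). A final argument selects that scale and separates three parameter regimes.

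We keep their concentration event and the inequality $\ub_t\ge f$ (their Lemmas~C.1 and~C.2), and we prove both below. The estimate $4Lr_m+2\gamma$ in our visit bound also appears in their Lemma~C.5. We apply it before the observation, where it can be compared directly with $f^\star$. This removes $\omega_t$, the split of the rounds, the separation inequality, the volume packing, the H\"older and Cauchy--Schwarz steps, and the parameter regimes. Their place is taken by the single estimate \eqref{eq:size}.

Their explicit constant, which they did not try to optimize, is governed by the term $2+16\sqrt{2\cdot16^d(1+\sqrt d)^d/V_d}$, where $V_d$ is the volume of the unit ball. It is about $93$ for $d=1$ and $495$ for $d=2$, and it grows as $d^{d/2+o(d)}$.

\subsection{Related Counting Arguments}

Inequality \eqref{eq:ps-sep} below is a lemma of \citet{bouttier2020}, who use it to count PS queries in dyadic layers of the gap. Sums of distances of this kind are familiar from sequential connection costs \citep{steele1989} and from nearest-neighbor tours, which \citet{tassiulas1997} bounds through sequences of coverings. \citet{gokcesu2022} sum a similar geometric series for a different optimization method. Sorting the queries together with $x^\star$ when $d=1$ is the idea of \citet{ozaki2026}, and we only shorten the summation.

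A cover by cells of radius proportional to the gap is an analogue of the Whitney decomposition of an open set. \citet{bachoc2021} and \citet{potfer2026} use balls of such radii to turn sums of packing numbers into integrals. Their comparison of volumes across scales is the closest relative we know of the case $d=1$ of \eqref{eq:size}.

\section{Proofs for the Noiseless Analysis}
\label{app:noiseless}

\begin{proof}[Proof of Theorem~\ref{thm:ps}]
For $i<j$ we have $f^\star\le\max_{\X}\hat f_{j-1}=\hat f_{j-1}(x_j)\le f(x_i)+L\norm{x_j-x_i}$. Hence
\begin{equation}
\Delta_i\le L\norm{x_j-x_i}\qquad(i<j).
\label{eq:ps-sep}
\end{equation}

Let $d\ge2$ and $D=L\sqrt d$. Divide $\X$ into $2^{kd}$ cubes of side $2^{-k}$. If two queries share a cube, then the earlier one has gap at most $D2^{-k}$ by \eqref{eq:ps-sep}. So at most $2^{kd}$ queries have a gap above $D2^{-k}$. For an integer $K\ge0$, rounding $\Delta_t\le D$ up to the nearest of $D2^{-K},\dots,D/2,D$ gives
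\[
\Delta_t\le D2^{-K}+\sum_{k=1}^KD2^{-k}\,\ind\{\Delta_t>D2^{-k}\}.
\]
Choose $K$ with $2^K=\theta T^{1/d}$ and $\theta\in(1/2,1]$. Summing over $t$ yields
\[
R_T\le D\Bigl(T2^{-K}+\sum_{k=1}^K2^{k(d-1)}\Bigr)
\le DT^{(d-1)/d}\Bigl(\frac1\theta+2\theta^{d-1}\Bigr)
\le3DT^{(d-1)/d},
\]
because $\theta^{d-1}\le\theta$ and $1/\theta+2\theta\le3$ on $[1/2,1]$.

Let $d=1$. By \eqref{eq:ps-sep} and the Lipschitz property, the gap of a query is at most $2L$ times its distance to any other query, and also at most $2L$ times its distance to $x^\star$. List the queries in $[x^\star,1]$ as $y_1\le\dots\le y_n$, and put $y_0=x^\star$. Their gaps sum to at most $\sum_i2L(y_i-y_{i-1})\le2L(1-x^\star)$. In the same way, the queries in $[0,x^\star)$ contribute at most $2Lx^\star$.
\end{proof}

\section{Proofs for the Noisy Analysis}
\label{app:noisy}

\subsection{Setup and Notation}

For a cell active at time $t$, let $\mu_t(z,m)$ be the average of $f(x_s)$ over its visits up to $t$. Let $\mathcal E$ be the event that $|\hat\mu_t(z,m)-\mu_t(z,m)|\le\gamma_t(z,m)$ for every $t\in[T]$ and every cell active at $t$.

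\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lemma}
\label{lem:good}
For any rule of choosing the queries, $\Prob(\mathcal E)\ge1-\delta$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Fix a cell and $n\in[T]$. Let $I_s$ indicate that round $s$ is one of the first $n$ visits to the cell, and put $W=\sum_{s\le T}I_s\eta_s$. Each $I_s$ is $\mathcal F_{s-1}$-measurable, so successive conditioning gives
\[
\E\exp\Bigl(\lambda W-\frac{\lambda^2\sigma^2}{2}\sum_{s\le T}I_s\Bigr)\le1\qquad(\lambda\in\mathbb R).
\]
Since $\sum_sI_s\le n$, we get $\E e^{\lambda W}\le e^{n\lambda^2\sigma^2/2}$, and the Chernoff bound gives
\[
\Prob\bigl(|W|>\sigma\sqrt{2n\Lambda_n}\bigr)\le2e^{-\Lambda_n}=\frac{6\delta}{\pi^2n^2S_M}.
\]
These probabilities sum to at most $\delta$ over all cells and all $n$. If none of these events occurs, then $\mathcal E$ holds, because $N_t(z,m)=n$ implies $\hat\mu_t(z,m)-\mu_t(z,m)=W/n$ and $\Lambda_n\le\Lambda_t$.
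\end{proof}

\begin{lemma}
\label{lem:visits}
On $\mathcal E$, if $C_m(z)$ contains a point $y$ with $\Delta(y)>\eps_m$, then
\[
N_T(z,m)\le1+\frac{32\sigma^2\Lambda_T}{\eps_m^2}.
\]
\end{lemma}

\begin{proof}
Every cell $(z',m')$ active at a time $s$ has $\mu_s(z',m')\ge f(z')-Lr_{m'}$. On $\mathcal E$ this gives $U_{s,z',m'}(x)\ge f(z')+L\norm{x-z'}\ge f(x)$. As also $\ub_0\ge f$, we have $\ub_s\ge f$ for all $s\le T$.

Put $n=N_T(z,m)-1$. We may assume $n\ge1$. Let $t$ be the last visit to $(z,m)$, so that $N_{t-1}(z,m)=n$. The cell has diameter at most $2r_m$, so $\mu_{t-1}(z,m)\le f(y)+2Lr_m$. Since $x_t$ maximizes $\ub_{t-1}$ and $\norm{x_t-z}\le r_m$,
\begin{equation}
\begin{aligned}
f^\star\le\ub_{t-1}(x_t)\le U_{t-1,z,m}(x_t)
&\le\mu_{t-1}(z,m)+2\gamma_{t-1}(z,m)+2Lr_m\\
&\le f(y)+4Lr_m+2\sigma\sqrt{2\Lambda_T/n}.
\end{aligned}
\label{eq:chain}
\end{equation}
Now $4Lr_m=\eps_m/2$ and $\Delta(y)>\eps_m$. Hence $\eps_m/2<2\sigma\sqrt{2\Lambda_T/n}$, that is, $n<32\sigma^2\Lambda_T/\eps_m^2$.
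\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good} it suffices to work on $\mathcal E$. Put
\[
u=\max\bigl\{LT^{-1/d},\,(L^d\sigma^2\Lambda_T/T)^{1/(d+2)}\bigr\},\qquad \tau=9\sqrt d\,u.
\]
The claim is $R_T\le75\sqrt d\,uT$. Since $\Lambda_T>1$, the choice of $M$ gives $\eps_M\le u/2<\tau$.

\medskip\noindent\emph{The cover.}
For each query with $\Delta_t>2\tau$, take the integer $m$ with $\eps_m<\Delta_t\le2\eps_m$. By \eqref{eq:cap},
\begin{equation}
\tau<\eps_m<\min\{1,L\sqrt d\}.
\label{eq:range}
\end{equation}
Thus $0<m<M$, and we can select a cell of scale $m$ that contains $x_t$. Among the selected cells, let $\W$ be an inclusion-minimal family that covers all queries with gap above $2\tau$. The family may be empty.

Lemma~\ref{lem:visits} applies to each $(z,m)\in\W$, and every point of that cell has gap at most $2\eps_m+2Lr_m=\frac94\eps_m$. Using $\eps_m>\tau$ in the visit bound, we obtain
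\begin{equation}
R_T\le2\tau T+\frac94\Bigl(1+\frac{32\sigma^2\Lambda_T}{\tau^2}\Bigr)\sum_{(z,m)\in\W}\eps_m.
\label{eq:cover}
\end{equation}

\medskip\noindent\emph{The size of the cover.}
We show that
\begin{equation}
\sum_{(z,m)\in\W}\eps_m\le2\tau(L/u)^d.
\label{eq:size}
\end{equation}
Let $d\ge2$. The domain splits into $\lceil\sqrt d/r_m\rceil^d$ cubes of diameter at most $r_m$, and each holds at most one point of an $r_m$-packing. So at the scales in \eqref{eq:range} we have $|\Z_m|\le\lceil8L\sqrt d/\eps_m\rceil^d\le(9L\sqrt d/\eps_m)^d$. A geometric series with ratio at least two is at most twice its largest term, and therefore
\[
\sum_{(z,m)\in\W}\eps_m\le(9L\sqrt d)^d\sum_{m\ge0:\ \eps_m>\tau}\eps_m^{1-d}
\le2(9L\sqrt d)^d\tau^{1-d}=2\tau(L/u)^d.
\]

Let $d=1$. By \eqref{eq:range} we have $r_m<1/8$, so each cell of $\W$ is a subinterval of $[0,1]$ of length at least $r_m$. No point lies in three of them: otherwise the one reaching farthest left and the one reaching farthest right would cover all three, contradicting minimality. The lengths therefore sum to at most $2$, and $\sum_{\W}\eps_m=8L\sum_{\W}r_m\le16L\le2\tau L/u$.

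\medskip\noindent\emph{The regret.}
The definition of $u$ gives $(L/u)^d\le T$ and $(L/u)^d\sigma^2\Lambda_T/u^2\le T$. Substituting \eqref{eq:size} into \eqref{eq:cover} and using $\tau\ge9u$,
\begin{equation}
R_T\le\tau T\Bigl(2+\frac92\Bigl(1+\frac{32}{81}\Bigr)\Bigr)=74.5\sqrt d\,uT.
\label{eq:final}
\end{equation}
This proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:approx}}
\label{app:approx}

\begin{proof}
(a) The selection rule enters only in the first inequality of \eqref{eq:chain}, which now loses at most $\eps_M/4\le\eps_m/4$. We get $\eps_m/4<2\sigma\sqrt{2\Lambda_T/n}$, so $32$ becomes $128$ in Lemma~\ref{lem:visits}, and $74.5$ becomes $122.5$ in \eqref{eq:final}. The envelope is a minimum of $L$-Lipschitz functions, so maximizing it over a set of covering radius at most $\eps_M/(4L)$ loses at most $\eps_M/4$.

(b) At the scales in \eqref{eq:range} we now have
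\[
|\Z_m|\le C_{\Z}\bigl\lceil8L\sqrt d/(c\eps_m)\bigr\rceil^d\le(9\kappa L\sqrt d/\eps_m)^d.
\]
Run the proof with $\tau=9\kappa\sqrt d\,u$. Then \eqref{eq:cover}, \eqref{eq:size} and the inequality in \eqref{eq:final} hold as before, and the resulting bound is multiplied by $\kappa$. The two modifications affect different steps, so they can be combined.
\end{proof}

\end{document}
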